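# Exact Tails and Almost Sure Rates for the Bahadur Remainder of Relevance Weighted Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Zidek gave an upper bound for the Bahadur remainder of a weighted quantile of independent observations from different populations. We prove a two-sided finite sample result: the remainder has nearly the same tails as a local increment of the weighted empirical distribution function, read at an independent normal time. The largest weight must be small relative to the standard deviation of that function, and the local mass of the average distribution must be controlled. Nothing is assumed about the individual populations. For triangular arrays with independent rows we deduce exact almost sure constants, under smallness conditions on the largest weight and the bias. When the densities are smooth and bounded above and below near the quantile, and the effective sample size grows polynomially, we find the exact order of the remainder for every array of weights.

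*Keywords:* Bahadur–Kiefer representation; relevance weighting; heterogeneous data; triangular array; decoupling.

## 1 Introduction

Suppose that $X_{n1},\dots,X_{nn}$ are independent and that $X_{ni}$ has distribution function $F_{ni}$. Give $X_{ni}$ a nonrandom weight $w_{ni}\ge0$, with $\sum_iw_{ni}=1$, and put

$$F_n(x)=\sum_iw_{ni}1\{X_{ni}\le x\},\qquad \bar F_n=\sum_iw_{ni}F_{ni}.$$

Fix $0<p<1$. Hu and Zidek (1993) estimate the $p$th quantile $\xi_n$ of $\bar F_n$ by the relevance weighted (REW) quantile $\hat\xi_n=\inf\{x:F_n(x)\ge p\}$. With $f_n=\bar F_n'(\xi_n)$, the remainder $R_n$ is defined by

$$\hat\xi_n=\xi_n+\frac{p-F_n(\xi_n)}{f_n}+R_n. \tag{1}$$

Let $m_n=\max_iw_{ni}$ and $K_n=(\sum_iw_{ni}^2)^{-1}$. Their Theorem 5 states that $R_n=O((\log K_n/K_n)^{3/4})$ almost surely under five conditions. We read these as uniform in $n$ and $i$, on intervals $N_n=[\xi_n-d,\xi_n+d]$ with $d>0$ fixed.

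- **(H1)** $\bar F_n''$ is bounded on $N_n$.
- **(H2)** $\inf_nf_n>0$.
- **(H3)** $\sum_nK_n^{-c^*}<\infty$ for some $c^*>0$.
- **(H4)** The derivatives $F_{ni}'$ are bounded on $N_n$.
- **(H5)** $m_n=o(K_n^{-3/4}(\log K_n)^{-1/4})$.

The theorem gives no lower bound, and it misses some simple situations.

**Example 1 (Decaying relevance).** *Let $w_{ni}$ be proportional to $i^{-\alpha}$, $0\le\alpha<1$. Then (H5) fails for $\alpha\ge1/4$.*

**Example 2 (Trend with small noise).** *Let $w_{ni}=1/n$ and $X_{ni}=i/n+n^{-\alpha}\epsilon_{ni}$, where $0<\alpha<1$ and the errors are independent and standard logistic. Then (H4) fails.*

For a single iid sequence with equal weights, Kiefer (1967) sharpened the bound of Bahadur (1966). He found the limit law of the remainder and proved that

$$\limsup_n\frac{\pm f_nR_n}{(\log\log n/n)^{3/4}}=k_0\{p(1-p)\}^{1/4}\quad\text{a.s.},\qquad k_0=2^{5/4}3^{-3/4}.$$

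Duttweiler (1973) computed the mean square error. Deheuvels and Mason (1990) and Einmahl (1996) treat the version uniform in $p$, and Ahidar-Coutrix (2026) obtains exact constants uniformly over projections of iid vectors. Fan (2023) gives sharp moderate deviations for the iid quantile itself.

Outside the iid case with equal weights, representations were given by Sen (1968), by Chaudhuri (1991) for local estimators, and by He and Shao (1996), whose rates are sharp under conditions on a regression design. Pournaderi (2026) has a finite sample upper bound for bounded likelihood ratio weights. Heterogeneity is known to reduce the variance of the linear term in (1) (Shorack 1973; Einmahl and He 2026). We know of no earlier two-sided tail estimate for $R_n$, or exact constant, that covers general weights and general populations.

The picture behind our approach is due to Kiefer, whose limit law is that of a Brownian motion at an independent normal time. That local variance governs the order of such remainders appears in Arcones (1996). Our contribution is a finite sample form of this picture, with relative error, which is accurate enough to determine almost sure constants.

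Section 2 sets up notation and Section 3 states the finite sample theorem. Section 4 derives exact almost sure laws. Section 5 removes (H5) altogether. Section 6 returns to the examples, and Section 7 discusses limitations. The proofs are in Section 8.

## 2 The REW Quantile and Its Remainder

We assume throughout that $\bar F_n(\xi_n)=p$. Unless (H1) is in force, $f_n$ may be any positive number and $R_n$ is defined by (1). Define:

- the scaled remainder $\rho_n=f_nR_n$;
- the linear term $D_n=p-F_n(\xi_n)$ and its variance
$$V_n=\sigma_n^2=\sum_iw_{ni}^2F_{ni}(\xi_n)\{1-F_{ni}(\xi_n)\};$$
- the local increment $H_n(t)=F_n(\xi_n+t/f_n)-F_n(\xi_n)-t$, its variance $v_n(t)$, and $Y_n(t)=EH_n(t)-H_n(t)$;
- the *decoupled remainder* $\rho_n^*=-H_n(Z_n)$, where $Z_n\sim N(0,V_n)$ is independent of the data.

Let $\eta_{ni}(t)$ indicate that $X_{ni}$ lies in the interval, open on the left and closed on the right, with endpoints $\xi_n$ and $\xi_n+t/f_n$. With $\pi_{ni}(t)=E\eta_{ni}(t)$,

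$$Y_n(t)=-\operatorname{sgn}(t)\sum_iw_{ni}\{\eta_{ni}(t)-\pi_{ni}(t)\}.$$

Since $\hat\xi_n>x$ exactly when $F_n(x)<p$, for every real $r$ we have

$$\rho_n>r\iff H_n(D_n+r)<-r. \tag{2}$$

We also write $\tau_n=(V_n\log n)^{1/2}$ and $\psi(x)=e^x-1-x$. Different rows of the array may depend on each other arbitrarily unless we say otherwise.

## 3 Finite Sample Representation Theory

In the main theorem $n$ is fixed and is dropped from the notation.

**Theorem 1** *(Decoupling). There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$, $L\ge\max\{1,\log(\sigma/m)\}$ and $T=4\sigma\sqrt L$. Suppose that, for some $A\ge1$,*

$$\bar F(\xi+T/f)-\bar F(\xi-T/f)\le AT\qquad\text{and}\qquad\kappa:=Am\sqrt L/\sigma\le c.$$

*For $Cm\le h\le\sigma$ and $|r|\le\sigma\sqrt L$, put*

$$\Delta=C\Big\{\frac mh+\sqrt\kappa\,L+\frac{(|r|+h)\sqrt L}{\sigma}\Big\}.$$

*Then*

$$e^{-\Delta}P(\rho^*>r+h)-Ce^{-L}\le P(\rho>r)\le e^{\Delta}P(\rho^*>r-h)+Ce^{-L},$$

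$$e^{-\Delta}P(\rho^*\le r-h)-Ce^{-L}\le P(\rho\le r)\le e^{\Delta}P(\rho^*\le r+h)+Ce^{-L}.$$

The populations need not have densities or resemble each other. Given $Z$, the variable $\rho^*$ is a shifted sum of independent weighted Bernoulli variables, so its tails can be computed.

When $\Delta\to0$ the multiplicative error disappears. This happens for a smooth iid sample with $L=\log n$, $h=n^{-7/8}$ and $|r|\le n^{-2/3}$. For almost sure results we need only $\Delta=o(\log n)$.

## 4 Exact Almost Sure Laws

Define

$$I_n^\pm(t,y)=\sup_{\lambda\ge0}\{\lambda y-\log Ee^{\pm\lambda Y_n(t)}\}.$$

For a positive normalizing sequence $a_n$, put $J_n^\pm(x)=E\exp\{-I_n^\pm(Z_n,xa_n)\}$. We use three conditions.

- **(A1)** $V_n>0$ and $m_n^2\log n=o(V_n)$.
- **(A2)** $a_n=o(\tau_n)$ and $m_n^2+\sup_{|t|\le6\tau_n}EH_n(t)^2=o(a_n^2)$.
- **(A3)** For both signs and each $x>0$, $\liminf_n\inf_{|t|\le6\tau_n}I_n^\pm(t,xa_n)/\log n>0$.

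When $V_n\asymp1/K_n$ and $\log K_n\asymp\log n$, condition (A1) reads $m_n=o((K_n\log K_n)^{-1/2})$, which is much weaker than (H5). Condition (A3) says that $a_n$ is not below the scale of the local fluctuations.

**Theorem 2** *(General populations). Under (A1)–(A3),*

$$\limsup_n\frac{\pm\rho_n}{a_n}\le\theta^\pm:=\inf\Big\{x>0:\sum_nJ_n^\pm(x)<\infty\Big\}\quad\text{a.s.}$$

*Equality holds if the rows are independent.*

Often two variances determine the answer.

**Corollary 1.** *a) Assume (A1), (A2), $m_n\log n=o(a_n)$ and $\sup_{|t|\le6\tau_n}v_n(t)=O(a_n^2/\log n)$. Then (A3) holds and, with $e^{-\infty}=0$,*

$$\theta^+=\theta^-=\inf\Big\{x>0:\sum_nE\exp\Big(-\frac{x^2a_n^2}{2v_n(Z_n)}\Big)<\infty\Big\}.$$

*b) Under (H1), (H2) and (A1), part a) applies to $a_n=m_n^{1/2}V_n^{1/4}(\log n)^{3/4}$, and $\theta^\pm\le k_0$.*

Part b) does not use (H4). Its constant is attained by independent rows of equally weighted observations from one smooth positive density.

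Unequal weights can make the local fluctuations Poissonian. The next theorem gives a closed form that covers both the Gaussian and the Poisson regime. Given numbers $g_{ni}\ge0$ with $\sum_iw_{ni}g_{ni}=1$, typically $g_{ni}=F_{ni}'(\xi_n)/f_n$, set

$$\Lambda_n(\lambda)=\sum_ig_{ni}\psi(\lambda w_{ni}),\qquad W_n=\sum_ig_{ni}w_{ni}^2,$$

$$r_n=\inf_{\lambda>0}\frac{\log n+\frac12V_n\Lambda_n(\lambda)^2}{\lambda}. \tag{3}$$

**Theorem 3** *(Closed form). Assume (A1) and the following:*

1. *$\pi_{ni}(t)=(1+o(1))g_{ni}|t|$, uniformly in $i$ and in $|t|\le6\tau_n$;*
2. *$\tau_n\max_ig_{ni}=O(n^{-\gamma})$ for some $\gamma>0$;*
3. *$m_n+\sup_{|t|\le6\tau_n}|EH_n(t)|=o(r_n)$.*

*Then $\limsup_n\pm\rho_n/r_n\le1$ a.s., with equality if the rows are independent.*

*Further, let $\lambda_n^\circ=\{8\log n/(3V_nW_n^2)\}^{1/4}$. If $\Lambda_n(\lambda_n^\circ)\sim W_n(\lambda_n^\circ)^2/2$, and in particular if $m_n\lambda_n^\circ\to0$, then*

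$$r_n\sim k_0V_n^{1/4}W_n^{1/2}(\log n)^{3/4}. \tag{4}$$

## 5 Arbitrary Relevance Weights

We now drop both (H5) and (A1). For $K_n>1$, let $b_n$ be the unique positive solution of

$$\sum_i\psi\Big(\frac{w_{ni}\log K_n}{b_n}\Big)=(K_n\log K_n)^{1/2}. \tag{5}$$

Orlicz functionals of this kind are familiar from the moment estimates of Latała (1997).

**Theorem 4** *(Exact order). a) Under (H1)–(H4), for each $\beta>0$ there is a $C$ such that $P(|R_n|>Cb_n)\le K_n^{-\beta}$ for all large $n$. In particular, $R_n=O(b_n)$ a.s.*

*b) Suppose also that $K_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$. Suppose that the $F_{ni}'$ are bounded away from zero on $N_n$ and equicontinuous at $\xi_n$, uniformly in $n$ and $i$. Then there is a $c>0$ such that $P(|R_n|>cb_n)\ge n^{-4/5}$ for all large $n$. If the rows are independent,*

$$0<\limsup_n|R_n|/b_n<\infty\quad\text{a.s.}$$

*c) Under the assumptions of b), take $g_{ni}=F_{ni}'(\xi_n)/f_n$. Then $r_n\asymp b_n$. If $m_n=o(b_n)$, the hypotheses of Theorem 3 hold.*

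**Corollary 2.** *Under the assumptions of Theorem 4 b), the following are equivalent:*

1. *for some $C$, $P\{|R_n|>C(\log K_n/K_n)^{3/4}\}=O(n^{-2})$;*
2. *for some $\theta>0$ and all large $n$,*
$$\sum_i\psi\big(\theta K_n^{3/4}(\log K_n)^{1/4}w_{ni}\big)\le(K_n\log K_n)^{1/2}. \tag{6}$$

**Remarks.** 1. Condition (6) says that $b_n=O((\log K_n/K_n)^{3/4})$. Since $\psi(x)\le x^2e^x/2$ for $x\ge0$, it follows from (H5), even with $O$ in place of $o$. Thus Theorem 4 a) contains the theorem of Hu and Zidek.

2. Condition (6) also allows $K_n^{1/3}$ of the weights to be as large as $(\log K_n/K_n)^{3/4}$, if the others satisfy (H5).

3. Under the assumptions of Theorem 4 b), $V_n\asymp W_n\asymp1/K_n$. So (H5) is exactly the condition $m_n\lambda_n^\circ\to0$, and under it (4) gives the constant.

## 6 Applications

In this section the rows are independent. In Examples 1 and 3 the populations are as in Theorem 4 b).

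**Analysis of Example 1.** Here $m_n\asymp n^{\alpha-1}$. The order of $K_n$ is $n$, $n/\log n$ or $n^{2-2\alpha}$, according as $\alpha$ is below, at or above $1/2$.

For $\alpha<1/4$, (H5) holds. For $\alpha=1/4$ we have $m_n=o(b_n)$ and $\lambda_n^\circ w_{ni}\asymp(\log n/i)^{1/4}$. The indices $i\le\log^2n$ contribute $n^{o(1)}$ to $\Lambda_n(\lambda_n^\circ)$, and $\lambda_n^\circ w_{ni}\to0$ uniformly over the others. Hence for all $\alpha\le1/4$,

$$\limsup_n\frac{\pm f_nR_n}{V_n^{1/4}W_n^{1/2}(\log n)^{3/4}}=k_0\quad\text{a.s.}$$

For $\alpha>1/4$, inequality (14) below gives $b_n\asymp m_n$. The exact order is then $n^{\alpha-1}$, with no logarithmic factor.

**Analysis of Example 2.** Put $s=n^{-\alpha}$. The logistic distribution function satisfies $G'=G(1-G)$ and $|G''|\le G'$. Riemann sums give $\xi_n\to p$ and $f_n\to1$. Also $V_n=sf_n/n$ and $W_n=1/n$.

On $|t|\le6\tau_n$ we have $\pi_{ni}(t)=g_{ni}|t|\{1+O(\tau_n/s)\}$, so $EH_n(t)=O(\log n/n)$. Moreover $g_{ni}=O(1/s)$ and $\tau_n/s\asymp(\log n/n^{1-\alpha})^{1/2}$. Theorem 3 and (4) apply, and

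$$\limsup_n\frac{\pm n^{(3+\alpha)/4}R_n}{(\log n)^{3/4}}=k_0\quad\text{a.s.}$$

Heterogeneity alone therefore produces every exponent between $3/4$ and $1$.

**Example 3.** *Let $u_n\to\infty$ with $u_n\le\log n$. Give weight $u_nn^{-3/4}(\log n)^{-1/4}$ to $\lfloor(n\log n)^{1/2}/u_n^2\rfloor$ observations, and equal weights to the rest.*

Here $K_n\sim n/2$, and (5) gives $\psi(m_n\log K_n/b_n)=O(u_n^2)$. Thus $b_n\ge c(u_n/\log u_n)(\log K_n/K_n)^{3/4}$, and the rate of Hu and Zidek fails almost surely. So the $O$ version of (H5) cannot be relaxed by an unbounded factor as a condition on the largest weight alone.

## 7 Discussion

Three limitations should be noted. First, the level $p$ is fixed.

Second, the almost sure lower bounds assume independent rows. Some such assumption is needed, since a nested iid sample obeys Kiefer's law with $\log\log n$. The probability bounds and the almost sure upper bounds hold for any dependence between rows.

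Third, Theorem 1 locates the remainder only to within a multiple of the largest weight. When $m_n\asymp b_n$, Theorem 4 gives the exact order, but we do not determine the constant.

## 8 Proofs of the Theorems

We usually suppress $n$, and $\varphi_s$ denotes the $N(0,s^2)$ density. We use the following classical facts (Petrov 1975; Hoeffding 1963). Let $S$ be a sum of independent centred variables bounded by $m$, with variance $s^2\le\nu$.

- Bernstein's inequality gives $P\{|S|>(2\nu y)^{1/2}+2my/3\}\le2e^{-y}$.
- The Berry–Esseen theorem bounds the Kolmogorov distance between $S$ and $N(0,s^2)$ by $Cm/s$.

Hoeffding's inequality gives $P(|D|>y)\le2e^{-2Ky^2}$. Finally, $\log(1+x)\le x$ and $\psi(-x)\le\psi(x)$ for $x\ge0$ give

$$\log Ee^{\pm\lambda Y(t)}\le\sum_i\pi_i(t)\psi(\lambda w_i),\qquad\lambda\ge0. \tag{7}$$

The first lemma is an application of Cramér's tilting method.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $S$ as above. If $m|x|\le c_0s^2$, and $B$ is an interval of length $h\in[C_0m,2s]$ with endpoint $x$, then*

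$$\Big|\log\frac{P(S\in B)}{h\varphi_s(x)}\Big|\le C_0\Big\{\frac mh+\frac hs+\frac{h|x|}{s^2}+\frac{m|x|^3}{s^4}\Big\}.$$

**Proof.** Let $k(\lambda)=\log Ee^{\lambda S}$. Tilting by $\lambda$ changes the law of each summand by a density between $e^{-2|\lambda|m}$ and $e^{2|\lambda|m}$. Its variance changes by a factor in the same range, so

$$e^{-2|\lambda|m}s^2\le k''(\lambda)\le e^{2|\lambda|m}s^2. \tag{8}$$

For small $c_0$, the equation $k'(\lambda)=x$ therefore has a solution $\lambda=(x/s^2)\{1+O(m|x|/s^2)\}$. At this solution,

$$\lambda x-k(\lambda)=\int_0^\lambda uk''(u)\,du=\frac{x^2}{2s^2}+O\Big(\frac{m|x|^3}{s^4}\Big).$$

With $P_\lambda$ the tilted law, $P(S\in B)=\exp\{k(\lambda)-\lambda x+O(|\lambda|h)\}P_\lambda(S\in B)$. Under $P_\lambda$, $S$ has mean $x$ and variance $k''(\lambda)$. The Berry–Esseen theorem gives

$$P_\lambda(S\in B)=\frac{h}{\sqrt{2\pi k''(\lambda)}}\big\{e^{O(h^2/s^2)}+O(m/h)\big\}.$$

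The first term in braces is bounded below, and it dominates the second when $C_0$ is large. Take logarithms and use (8). □

**Proof of Theorem 1.** *Step 1: averaging over time.* Put $U=D+r$. Since $H(t)+t$ is nondecreasing, $H(t)<H(U)+h$ for $U-h<t\le U$, and $H(t)>H(U)-h$ for $U\le t<U+h$. By (2),

$$\frac1h\int_U^{U+h}1\{-H(t)>r+h\}\,dt\le1\{\rho>r\}\le\frac1h\int_{U-h}^{U}1\{-H(t)>r-h\}\,dt.$$

Subtracting from 1 gives two bounds for $1\{\rho\le r\}$. The expectation of each of these four bounds has the form

$$Q=\frac1h\int P(\{D\in B_t\}\cap E_t)\,dt.$$

Here $B_t$ is an interval of length $h$ with endpoint $t-r$, and $E_t$ is an event determined by $H(t)$. The matching probability for $\rho^*$ is $Q^*=\int\varphi_\sigma(t)P(E_t)\,dt$. It suffices to show that

$$e^{-\Delta}Q^*-Ce^{-L}\le Q\le e^\Delta Q^*+Ce^{-L}. \tag{9}$$

*Step 2: the law of $D$ given the increment.* Fix $|t|\le T$ and condition on $\eta=(\eta_i(t))_i$, which determines $H(t)$. The indicators $\varepsilon_i=1\{X_i\le\xi\}$ remain independent. Every function of $\eta_i$ is affine, so there are constants $|\alpha_i|\le1$ and $|\gamma_i|\le1/4$ with

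$$E(\varepsilon_i\mid\eta)=E\varepsilon_i+\alpha_i(\eta_i-\pi_i),$$

$$\operatorname{Var}(\varepsilon_i\mid\eta)=\operatorname{Var}\varepsilon_i-\alpha_i^2\pi_i(1-\pi_i)+\gamma_i(\eta_i-\pi_i).$$

The constant term in the second line comes from the law of total variance. The conditional mean $\mu$ and variance $s^2$ of $D$ thus satisfy

$$\mu=-\sum_iw_i\alpha_i(\eta_i-\pi_i),\qquad|s^2-V|\le\sum_iw_i^2\pi_i+m|\mu'|,$$

where $\mu'=\sum_i(w_i^2\gamma_i/m)(\eta_i-\pi_i)$.

Now $\sum_iw_i^2\pi_i\le m\sum_iw_i\pi_i\le mAT=4\kappa V$. Apply Bernstein's inequality with $y=3L$ to $\mu$ and $\mu'$. Outside an event determined by $\eta$, of probability at most $4e^{-3L}$,

$$|\mu|\le7\sqrt\kappa\,\sigma\sqrt L,\qquad|s^2-V|\le11\kappa V.$$

Off this exceptional event, apply Lemma 1 conditionally to $D-\mu$, with $x=t-r-\mu$. For small $c$ we have $|x|\le6\sigma\sqrt L$ and $s^2\ge V/2$, so its hypotheses hold. Its error bound is $O(m/h+h\sqrt L/\sigma+\kappa L)$. Also

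$$\Big|\log\frac{\varphi_s(x)}{\varphi_\sigma(t)}\Big|=O\Big(\kappa L+\frac{(|r|+|\mu|)\sqrt L}{\sigma}\Big).$$

Hence $P(D\in B_t\mid\eta)$ lies between $e^{-\Delta}h\varphi_\sigma(t)$ and $e^\Delta h\varphi_\sigma(t)$. Consequently

$$e^{-\Delta}\varphi_\sigma(t)\{P(E_t)-4e^{-3L}\}\le\frac{P(\{D\in B_t\}\cap E_t)}h\le e^\Delta\varphi_\sigma(t)P(E_t)+\frac{4e^{-3L}}h.$$

*Step 3: integration.* Integrate these bounds over $|t|\le T$. Because $\sigma/m\le e^L$, the last term contributes at most $8Te^{-3L}/m\le32e^{-L}$.

If $|t|>T$ and $D\in B_t$, then $|D|>2\sigma\sqrt L$. For given $D$, the set of $t$ with $D\in B_t$ has length $h$. So the range $|t|>T$ contributes at most $P(|D|>2\sigma\sqrt L)\le2e^{-L}$ to $Q$, by Bernstein's inequality. It contributes at most $2e^{-8L}$ to $Q^*$. This proves (9). □

For Theorem 2 we need a converse to Chernoff's bound. Its proof is the usual change of measure by relative entropy.

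**Lemma 2.** *Let $S=\sum_ic_i(\eta_i-\pi_i)$, where the $\eta_i$ are independent Bernoulli variables with means $\pi_i$ and $|c_i|\le m$. Let $v=\operatorname{Var}S$ and $I(x)=\sup_{\lambda\ge0}(\lambda x-\log Ee^{\lambda S})$. If $0<y<x$ and $\delta=(v+mx)/(x-y)^2<1$, then*

$$P(S>y)\ge\exp\{-(I(x)+\log2)/(1-\delta)\}.$$

**Proof.** If $x\ge\operatorname{ess\,sup}S$, then $e^{-I(x)}=P(S=x)$ and the claim is clear. Otherwise let $\tilde P$ be the exponential tilt under which $S$ has mean $x$. Its entropy relative to $P$ is $I(x)$.

Under $\tilde P$ the $\eta_i$ are independent, with means $q_i$, say. The numbers $c_i(q_i-\pi_i)$ are nonnegative and sum to $x$. So the variance of $S$ under $\tilde P$ is at most $v+\sum_ic_i^2|q_i-\pi_i|\le v+mx$, and Chebyshev's inequality gives $\tilde P(S>y)\ge1-\delta$.

For any event $E$, the relative entropy is at least $\tilde P(E)\log\{1/P(E)\}-\log2$. Take $E=\{S>y\}$. □

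**Lemma 3.** *Under (A1) and (A2), for fixed $0<x'<x<x''$,*

$$n^{-o(1)}J_n^\pm(x'')-O(n^{-2})\le P(\pm\rho_n>xa_n)\le n^{o(1)}J_n^\pm(x')+n^{-2+o(1)}.$$

**Proof.** Apply Theorem 1 with $L=2\log n$, $A=3$ and $h=Cm$. This is allowed for large $n$, because $\sigma/m\le\sqrt n$, $T<6\tau$, $EH(\pm T)=o(\tau)$ and $\kappa\to0$. We have $h=o(a_n)$, and $\Delta=o(\log n)$ for $r=O(a_n)$.

It remains to estimate the tails of $\rho^*$. We have $P(|Z|>6\tau)\le2n^{-18}$, and $\rho^*=Y(Z)+o(a_n)$ uniformly on $|Z|\le6\tau$. Chernoff's bound, applied given $Z$, proves the upper estimate.

For the lower estimate, fix $x_1\in(x,x'')$. By (A2), Lemma 2 applies with $\delta=o(1)$, uniformly in $|t|\le6\tau$. It gives

$$P(\pm Y(t)>x_1a_n)\ge n^{-o(1)}\exp\{-I^\pm(t,x''a_n)\}$$

whenever $I^\pm(t,x''a_n)\le2\log n$. The remaining $t$ contribute $O(n^{-2})$ to $J_n^\pm(x'')$. □

**Proof of Theorem 2.** The function $I^\pm(t,\cdot)$ is convex and vanishes at 0. By (A3), for $0<x_0<x_1$ there is therefore a $c>0$ such that, for large $n$,

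$$J_n^\pm(x_1)\le n^{-c}J_n^\pm(x_0)+2n^{-18}. \tag{10}$$

The factor $n^{-c}$ absorbs the factors $n^{o(1)}$ in Lemma 3. Hence $\sum_nP(\pm\rho_n>xa_n)$ converges for $x>\theta^\pm$ and diverges for $0<x<\theta^\pm$. The Borel–Cantelli lemmas give the result.

If $\theta^\pm=0$, equality also requires the upper limit to be nonnegative. This holds because Lemma 3 and (A3) imply that $\rho_n/a_n\to0$ in probability. □

**Proof of Corollary 1.** a) Put $\Gamma=x^2a_n^2/(2v(t))$. By hypothesis $\Gamma\ge c\log n$ on $|t|\le6\tau$, for some $c=c(x)>0$. By (8), the cumulant function of $\pm Y(t)$ has second derivative $(1+o(1))v(t)$ for $\lambda=O(\log n/a_n)$.

If $\Gamma\le2\log n$, the maximizing $\lambda$ lies in this range, and $I^\pm(t,xa_n)=(1+o(1))\Gamma$. If $\Gamma>2\log n$, the choice $\lambda=4\log n/(xa_n)$ gives $I^\pm(t,xa_n)\ge(2-o(1))\log n$.

This proves (A3). It also shows that $J_n^\pm(x)$ and $E\exp\{-x^2a_n^2/(2v(Z))\}$ agree up to a factor $n^{o(1)}$ and an additive term $n^{-2+o(1)}$. Both sequences satisfy (10), so the two series have the same threshold of convergence.

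b) Since $V\le m/4$, (A1) gives $m\log n\to0$ and $\tau\to0$. On $|t|\le6\tau$ we have $EH(t)=O(t^2)$, and so

$$v(t)\le m\sum_iw_i\pi_i(t)=(1+o(1))m|t|.$$

Now $a_n^2=m\tau\log n$. Both $a_n^2/\tau^2$ and $(m\log n/a_n)^2$ equal $m\sqrt{\log n}/\sigma$, which tends to 0. Also $\tau^4/a_n^2\le\tau/4$. Thus a) applies.

For $|t|=u\tau\le6\tau$,

$$\varphi_\sigma(t)e^{-\Gamma}\le\sigma^{-1}n^{-u^2/2-(1-o(1))x^2/(2u)}.$$

The minimum of $u^2/2+x^2/(2u)$ over $u>0$ is $(x/k_0)^{4/3}$. So the series converges for $x>k_0$. □

**Proof of Theorem 3.** Write $L=\log n$, $r=r_n$ and $\Psi=V\Lambda^2/2$.

*Step 1: the size of $r$.* We have $\Lambda(\lambda)\ge W\lambda^2/2$. Substituting this bound in (3), the minimum is attained at $\lambda^\circ$, and we obtain

$$r\ge k_0V^{1/4}W^{1/2}L^{3/4}. \tag{11}$$

Evaluating (3) at $\lambda^\circ$ proves (4).

By convexity, $\Lambda(\lambda)\le\psi(\lambda m)/m$. At $\lambda=\{L/(Vm^2)\}^{1/4}$, (A1) gives $\lambda m\to0$, and therefore $r=O(m^{1/2}V^{1/4}L^{3/4})=o(\tau)$. On $|t|\le6\tau$ we have $v(t)\le7\tau W=O(r^2/L)$, by (11). Thus (A2) holds with $a_n=r$, and Lemma 3 is available.

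*Step 2: the optimal tilt.* From now on $\lambda$ is the minimizer in (3), and $\Lambda$, $\Psi$ and their derivatives are evaluated there. Then $r=\Psi'$ and $\lambda r=L+\Psi$.

The inequalities $2\psi(x)\le x\psi'(x)\le(2+x)\psi(x)$, valid for $x\ge0$, give $4\Psi\le\lambda r\le(4+2\lambda m)\Psi$. Together with $m=o(r)$, they yield

$$\Psi\le L/3,\qquad\lambda m=o(L),\qquad\Psi\to\infty. \tag{12}$$

*Step 3: the upper bound.* By (7), $I^\pm(t,xr)\ge x\lambda r-(1+o(1))|t|\Lambda$ on $|t|\le6\tau$. Since $Ee^{y|Z|}\le2e^{y^2V/2}$, for $x>1$ we get

$$J_n^\pm(x)\le2\exp\{-x(L+\Psi)+(1+o(1))\Psi\}+2n^{-18}\le n^{-x+o(1)}+2n^{-18}.$$

Lemma 3 and the first Borel–Cantelli lemma give the upper bound.

*Step 4: the lower bound.* Put $t_0=V\Lambda$, so that $t_0^2/(2V)=\Psi$. By (12), $t_0\le\tau$ and $t_0/\sigma\to\infty$. Take $t$ with $\mp t\in[t_0,t_0+\sigma]$. Then $\pm Y(t)=\sum_iw_i(\eta_i-\pi_i)$, and $\pi_i=(1+o(1))g_it_0$.

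Let $k$ be the cumulant function of this sum. Hypothesis 2 and (12) give $e^{\lambda m}\max_i\pi_i\to0$. So, uniformly for $0\le u\le\lambda$,

$$k''(u)=\sum_i\frac{w_i^2\pi_i(1-\pi_i)e^{uw_i}}{(1-\pi_i+\pi_ie^{uw_i})^2}=(1+o(1))t_0\Lambda''(u).$$

Integrating gives $k'(\lambda)\sim t_0\Lambda'=r$ and $k(\lambda)\sim t_0\Lambda=2\Psi$. Hence $I^\pm(t,k'(\lambda))=L-\Psi+o(L)$. By convexity, $I^\pm(t,xr)\le x(L-\Psi)+o(L)$ for fixed $0<x<1$.

The event $\mp Z\in[t_0,t_0+\sigma]$ has probability at least $e^{-\Psi-o(L)}$. Using $\Psi\le L/3$, we conclude that

$$J_n^\pm(x)\ge n^{-(1+2x)/3-o(1)},\qquad0<x<1. \tag{13}$$

By Lemma 3, $\sum_nP(\pm\rho_n>xr_n)=\infty$ for every $x<1$. The second Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 4.** Put $\ell=\log K$. By (H3), $K\to\infty$. By (H2) and (H4), $f\asymp1$, so we may work with $\rho$.

We first claim that, for fixed $0<\delta\le1/4$ and large $K$,

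$$\max\{m,\,2^{-1/2}(\ell/K)^{3/4}\}\le b\le\delta^{-1}\max\{m,\,K^{-3/4+\delta}\}. \tag{14}$$

The lower bounds follow from $\psi(\ell)>(K\ell)^{1/2}$ and $\psi(x)\ge x^2/2$. For the upper bound, substitute the right side of (14) for $b$ in (5). Each argument of $\psi$ is then at most $\delta\ell$. Since $\psi(x)\le x^2e^x/2$, the sum is at most $\ell^2K^{1/2-\delta}<(K\ell)^{1/2}$. This proves (14).

Put $\zeta=(\ell/K)^{1/2}$. Since $m\le K^{-1/2}$, (14) shows that $b=o(\zeta)$ and $\zeta^2=o(b)$.

a) Choose $B$ with $2B^2>\beta$. By Hoeffding's inequality, $P(|D|>B\zeta)\le2K^{-2B^2}$.

Consider the $O(K^{1/4})$ multiples $t$ of $b$ with $|t|\le(B+2)\zeta$. At these points $\pi_i(t)\le C_1\zeta$ for a constant $C_1$, and $|EH(t)|=O(\zeta^2)\le b$. Using (7) with $\lambda=\ell/b$, and then (5),

$$P(|Y(t)|>ub)\le2\exp\{-u\ell+C_1\zeta(K\ell)^{1/2}\}=2K^{C_1-u}.$$

Take $u=C_1+\beta+1$. For large $n$, outside an event of probability $K^{-\beta}$, we have $|D|\le B\zeta$ and $|H(t)|\le(u+1)b$ on the grid. Monotonicity of $H(t)+t$ then gives $|H(t)|\le(u+2)b$ for all $|t|\le(B+1)\zeta$.

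Apply (2) with $r=\pm(u+3)b=o(\zeta)$. It gives $|\rho|\le(u+3)b$. Taking $\beta=c^*$ yields the almost sure statement.

c) The lower bound on the densities keeps every $F_i(\xi)$ away from 0 and 1. Thus $V\asymp1/K$, $g_i\asymp1$ and $\log n\asymp\ell$.

At $\lambda_*=\ell/b$, equation (5) gives $\Psi(\lambda_*)\asymp\ell$, so $r=O(b)$. For $\lambda\le\lambda_*$, the ratio in (3) is at least $\log n/\lambda_*$. For $\lambda\ge\lambda_*$, it is at least $\Psi(\lambda_*)/\lambda_*$, since $\Psi(\lambda)/\lambda$ increases. Hence $r\asymp b$.

Suppose that $m=o(b)$. Then (14) with $\delta=1/12$ forces $m\le K^{-2/3}$ for large $n$, which gives (A1). Hypothesis 1 of Theorem 3 follows from equicontinuity and the lower bound on the densities. Hypothesis 2 follows from $K\ge n^\gamma$. Hypothesis 3 follows from $EH(t)=O(\zeta^2)=o(b)$.

b) We first show that

$$P(|\rho|\ge m/4)\ge c_1m \tag{15}$$

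for some $c_1>0$ and all large $n$. Choose $j$ with $w_j=m$ and fix all observations other than $X_j$. Let $x\le\xi<x'$ both lie within $m/(4f)$ of $\xi$.

Moving $X_j$ from $x$ to $x'$ raises $D$ by $m$. It raises $\hat\xi$ by at most $x'-x\le m/(2f)$, because quantiles are monotone in the data and translation equivariant. So it lowers $\rho$ by at least $m/2$.

It follows that $|\rho|\ge m/4$ either for all such $x$ or for all such $x'$. The lower bound on $F_j'$ now gives (15).

If b) were false, there would be a subsequence, and numbers $c_n\to0$, along which $P(|\rho_n|>c_nb_n)<n^{-4/5}$. By (14) we may assume that $m_n/b_n$ converges along it.

Suppose the limit is 0. The proofs of c), Lemma 3 and (13) are valid along subsequences. They give $P(\rho_n>r_n/2)\ge n^{-3/4}$ for large $n$, which is a contradiction because $r_n\asymp b_n$.

Suppose the limit is positive. By (14) and $K_n\le n$, both $m_n/b_n$ and $m_nn^{3/4}$ are bounded away from zero. Then (15) gives a contradiction.

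The almost sure statement in b) follows from a) and the second Borel–Cantelli lemma. □

**Proof of Corollary 2.** Put $d_n=(\log K_n/K_n)^{3/4}$. By (5), condition (6) is equivalent to $b_n=O(d_n)$. If this holds, Theorem 4 a) with $\beta=2/\gamma$ gives statement 1. If it fails, then for every $C$ we have $Cd_n<cb_n$ infinitely often, and Theorem 4 b) contradicts statement 1. □
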